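# Can Guidance Switching Make a Memorizing Diffusion Model Generate Anything?

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with the exact denoisers of its training set is the standard example of a model without creativity: it returns training images. We prove that switching the prompt during guided DDIM sampling can turn this model into a *universal generator*. Suppose that the training images have equal norm, that every open hemisphere contains a class, and that two nondegeneracy conditions hold. At any fixed guidance weight $w>0$, a sequence of prompts, the same for every seed, can then approximate any measurable map from seeds into the convex hull of the training set. For a fixed model, a law on $N$ points in a given compact interior region is reached to accuracy $\varepsilon$ in $\mathrm{poly}(N,1/\varepsilon)$ steps. Without equal norms, the result holds on a Delaunay cell of the training set. The threshold is sharp: at $w=0$, the laws reachable by all prompt sequences and time grids form a nowhere dense set. The mechanism is that the tail of denoising can apply any monotone deformation along a conditional principal direction, and that these deformations generate all others.

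## 1 Introduction

How much of a diffusion model's creativity can come from the sampler alone? A trained network generalizes and a guided sampler steers it, so a novel image may be due to either. We can separate the two by removing generalization. The exact minimizer of the denoising loss on a finite training set knows nothing beyond that set, and its reverse process ends at a training image (Biroli et al., 2024). Any novelty obtained from this model belongs to the sampler.

Most theories of creativity therefore change the denoiser, through inductive bias (Kadkhodaie et al., 2024; Kamb & Ganguli, 2025) or smoothing (Scarvelis et al., 2025). Guidance has seemed unable to help. Under assumptions on the classes, exact guidance toward a fixed label keeps samples near the support of that label (Cao et al., 2026). For finite training sets, bounded nonnegative guidance schedules of bounded variation only reweight the training examples in the zero-noise limit (arXiv:2612.47173).

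Anonymous (2027) point to another degree of freedom: changing the *label* during sampling. They view the intermediate image as a canvas, and the leading directions of its conditional covariance as the brushstrokes available in the tail of denoising. They ask whether the brush can redraw a composition or only complete it. Their analysis linearizes a short tail after one switch, and does not determine which distributions switching can produce.

We allow repeated switches and determine the full range for a broad family of training sets. The brush can redraw everything. The denoisers stay fixed, the guidance weight is a small constant, and the labels are chosen before the seed is drawn. Nevertheless, the model can imitate any generator with values in the convex hull of its data, seed by seed.

**Contributions.** We prove this universality for the discrete DDIM sampler, with polynomially many steps and with tolerance to inverse-polynomial denoiser errors (Theorem 3.2). For nearly orthogonal data with only $K\ge3$ classes, we prove universality on a simplex of dimension $K-1$ (Theorem 3.4). We also show that positive guidance and the low-noise tail are both indispensable (Theorem 5.1). For equal-norm images that surround the origin and have individual captions, this gives a necessary and sufficient condition for universality (Corollary 5.2).

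## 2 The Guided Switching Mechanism

Let $A\subset\mathbb R^d$, $d\ge2$, be a finite training set, partitioned into classes $A_1,\dots,A_K$. A *label* is a class index or the null label $\varnothing$, for which $A_\varnothing=A$. We call the data *captioned* if each class contains one image.

For a noisy image $x=\alpha a+\sigma z$, we use the variables $s=\alpha/\sigma$ and $y=x/\sigma$. Generation increases $s$, and the tail is the range of large $s$. The exact denoiser for label $c$ is

$$
g_c(s,y)=\frac{\sum_{a\in A_c}a\,e^{-\|y-sa\|^2/2}}{\sum_{a\in A_c}e^{-\|y-sa\|^2/2}}. \tag{2.1}
$$

Differentiation gives the covariance identity behind conditional PCA,

$$
J_yg_c(s,y)=s\operatorname{Cov}_c(a\mid y)\succeq0. \tag{2.2}
$$

Classifier-free guidance with weight $w\ge0$ uses $V_c=(1+w)g_c-wg_\varnothing$ (Ho & Salimans, 2021). Thus $w=0$ is ordinary conditional sampling, and $V_\varnothing=g_\varnothing$ for every $w$.

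A *schedule* is a grid $0<s_1<\dots<s_m$ together with labels $c_1,\dots,c_m$. From a seed $y_1=\xi\sim\mathcal N(0,I_d)$, DDIM (Song et al., 2021) computes

$$
y_{j+1}=y_j+(s_{j+1}-s_j)V_{c_j}(s_j,y_j),\qquad \Phi(\xi)=V_{c_m}(s_m,y_m). \tag{2.3}
$$

As usual, the last step returns the clean-image estimate. The schedule never depends on the seed. We call a law *reachable* if it is a weak limit of laws of $\Phi(\xi)$, with $A$ and $w$ fixed.

## 3 Creativity via Switching

Fix a point $v$. Let $\mathcal N_c$ be the set of images in $A_c$ nearest to $v$, and let $P=\operatorname{conv}\mathcal N_\varnothing$. Write $m_c$ for the mean of $A_c$.

**Assumption 3.1.**

1. Every open half-space whose boundary passes through $v$ contains an entire class.
2. $P$ has nonempty interior and is not an *orthogonal product*, that is, a Cartesian product of polytopes in two nonzero orthogonal subspaces.
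3. For some label $c_0$, the point $x_0=(1+w)m_{c_0}-wm_\varnothing$ is not equidistant from any two images of the same class.

If all images have equal norm, we take $v=0$ and obtain $P=\operatorname{conv}A$. For data in general position, we take a Voronoi vertex $v$. Then $P$ is a Delaunay simplex and condition 2 is automatic.

For captioned data, condition 3 is empty and condition 1 says that $v$ is interior to $\operatorname{conv}A$. For example, $3d$ or more independent uniform points on a sphere, each with its own caption, satisfy the assumption with probability $1-e^{-\Omega(d)}$ (Wendel, 1962).

An *$N$-box generator* is a map on $\mathbb R^d$ that is constant on each of the $N$ cells of a product of interval partitions of the coordinate axes. Every law on $N$ points is the law of such a generator applied to $\xi$.

**Theorem 3.2 (Switching is universal).** *Let $w>0$, let Assumption 3.1 hold, and let $D\subset\operatorname{int}P$ be compact. There are an absolute constant $k$ and a constant $C$, depending on the labeled data, $w$, $v$ and $D$, with the following property. For every $N$-box generator $F$ with values in $D$ and every $\varepsilon\in(0,1)$, some schedule with at most $C(N/\varepsilon)^k$ steps satisfies*

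$$
\Pr\big(\|\Phi(\xi)-F(\xi)\|>\varepsilon\big)\le\varepsilon .
$$

*Given $N$ and $\varepsilon$, only the labels depend on $F$, and the last label is null. The conclusion persists if every denoiser is perturbed by at most $C^{-1}(\varepsilon/N)^k$ in supremum norm.*

With more steps, the same construction stops at an arbitrarily small noise level.

**Corollary 3.3 (The range of switching).** *Let $w>0$ and let Assumption 3.1 hold. Every measurable $F:\mathbb R^d\to P$ is a limit in probability of maps $\Phi$. If the images have equal norm and $v=0$, the laws reachable by schedules ending with the null label are exactly the probability laws on $\operatorname{conv}A$.*

Since $P$ contains a ball, every bounded image distribution is reachable after a change of offset and contrast. It need not resemble the training data.

Condition 1 requires $K\ge d+1$, which is natural for text prompts. With fewer labels we obtain a smaller canvas. Call an affinely independent set of images *critical* if its circumcenter, taken in its affine hull, lies in the relative interior of its simplex and is strictly farther from every other training image than from the set.

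**Theorem 3.4 (Few labels).** *Let $w>0$ and $K\ge3$. Suppose that every nonempty set containing at most one image per class is critical. Suppose also that neither $m_\varnothing$ nor any of these circumcenters has two nearest images in one class. Then there are $a_c\in A_c$ such that every law on $\operatorname{conv}\{a_1,\dots,a_K\}$ is reachable.*

Every nonempty subset of an orthonormal set is critical, and criticality is an open condition on the Gram matrix. The hypotheses therefore hold for a fixed number of independent Gaussian images with probability tending to one as $d\to\infty$. We prove these three results in Section C.

## 4 Tail Denoising as a Sequence of Brushstrokes

The states of all typical seeds form a *cloud*, driven by common labels. In the tail, each denoiser is nearly constant away from thin layers, so a label simply translates the cloud. Condition 1 lets us translate it in any direction.

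Deformation happens in the layer where two training images $a,a'$ are equally plausible. There, the covariance in (2.2) has essentially rank one, with principal direction $n$ parallel to $a'-a$. The null label pushes the two sides of the layer apart. Guidance contains $-wg_\varnothing$ and can pull them together.

If the whole cloud passes through the layer, the spacing between its points is multiplied by the ratio of the exit speed to the entry speed. Different points cross at different times, so varying this ratio produces any monotone deformation. We call

$$
T_{n,\psi}(\xi)=\xi+\big(\psi(\langle n,\xi\rangle)-\langle n,\xi\rangle\big)n \tag{4.1}
$$

a *stroke* if $n$ is a unit edge direction of $P$ and $\psi$ is an increasing piecewise linear bijection of $\mathbb R$.

**Proposition 4.1 (Informal).** *For $w>0$, one passage through a layer applies any prescribed stroke to the cloud, with an error that vanishes in the tail.*

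The formal statement is Lemma B.4. Only finitely many stroke directions are available, but strokes along distinct non-orthogonal directions do not commute. This supplies the missing directions.

**Proposition 4.2.** *Under condition 2, every linear map with positive determinant is a finite product of linear strokes.*

We use strokes to gather the seeds into $N$ clusters and to arrange the clusters at will. We then shrink the arrangement to size $1/s$ and carry it to the point where all vertices of $P$ are equally plausible. The final denoiser magnifies it onto $P$.

## 5 Unreachable Distributions

The shrinking stage needs guidance. Without it, (2.2) shows that no DDIM step contracts volume in the variable $y$. Let $Z$ be the union of the convex hulls of all subsets of $A$ that do not affinely span $\mathbb R^d$. This is a compact set of measure zero.

**Theorem 5.1.** *Let $A$ be any finite labeled training set, and let $\nu$ be a finitely supported law with at least two atoms.*

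*(a) If $w=0$ and some atom lies outside $Z$, then $\nu$ is not reachable. Hence the reachable laws are nowhere dense among the laws on any polytope with nonempty interior.*

*(b) For every fixed $w\ge0$, the law $\nu$ is not a limit of outputs of schedules with bounded $s_m$.*

At $w=0$, then, no amount of switching can approximate a fair choice between two prescribed generic images. Stopping at a positive noise level, which is allowed here too, does not explain Theorem 3.2.

**Corollary 5.2.** *Let $A$ be captioned, with equal norms and $0\in\operatorname{int}\operatorname{conv}A$. Every law on $\operatorname{conv}A$ is reachable if and only if $w>0$ and $\operatorname{conv}A$ is not an orthogonal product.*

The proofs are in Section D.

## 6 Discussions

A perfectly memorizing model can be programmed through its prompts. The information about the target resides in the label sequence, and the training set supplies the geometry that executes it. When prompt schedules are unrestricted, novel outputs therefore do not certify that a network generalizes. Likewise, removing an image from the training set need not put it out of reach.

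The results have several limitations. (1) They concern expressive power. The exponent $k$ is large, and $C$ depends on the data and the dimension. (2) We do not claim that trained networks meet the required denoiser accuracy, or that one switch has this power. (3) The construction starts with one long DDIM step and ends with the standard clean-image estimate. It says nothing about integrating an ODE to exactly zero noise. (4) For unequal norms or few classes, we obtain universality on a cell or simplex, and the complete range remains open.

## 7 AI Disclosure

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A Additional Related Work

Switching conditions is used in practice for concept mixing and fairness (Liew et al., 2022; Choi et al., 2024). Bradley et al. (2025) give conditions under which a linear combination of scores samples an intended composition. Jiang & Ma (2026) represent the output law of a given guidance schedule by a path integral. These works analyze a specified sampler. To our knowledge, the set of laws reachable by switching the prompts of a fixed model has not been determined before.

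Mathematically, the closest results concern universality of controlled ODEs (Cuchiero et al., 2020; Agrachev & Sarychev, 2022; Li et al., 2023; Ruiz-Balet & Zuazua, 2023). Cai (2024) constructs a finite vocabulary of flows whose compositions are universal, and Petrov et al. (2024) construct transformers that are universal under prompting. In those works the vector fields or weights can be chosen. Ours are dictated by the training set, change with the noise level, and run only forward in time.

We borrow three ideas. Fast switching is the classical relaxation principle of control theory (Agrachev & Sachkov, 2004). Lemma C.1 follows the strategy of compressing cells and then moving the resulting clusters, as in Li et al. (2023) and Ruiz-Balet & Zuazua (2023). The one-sided Jacobian bound used in Section D is familiar from heat-flow transport (Mikulincer & Shenfeld, 2023).

## B Moving and Reshaping the Cloud

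### B.1 Scales and mixed controls

Assume $w>0$ and Assumption 3.1. Replacing $a$ by $a-v$ and $y$ by $y-sv$ preserves (2.1) and the DDIM update, so we take $v=0$. Constants $C$ and $O(\cdot)$ depend only on the labeled data, $w$, the original $v$, and $D$. Let $L$ be a sufficiently large power of two, and put

$$
R=L^3,\qquad S=L^{10}.
$$

A quantity is *negligible* if it is $O(e^{-\sqrt S/C})$.

By condition 1 and compactness, there is $\rho>0$ such that, for every unit vector $e$, some class satisfies $\langle e,a\rangle\ge\rho$ for all its images. Comparing support functions gives

$$
\operatorname{conv}\{b_1,\dots,b_K\}\supset\{x:\|x\|\le\rho\}\quad\text{whenever }b_c\in\operatorname{conv}A_c . \tag{B.1}
$$

A *control* consists of measurable weights $\alpha_c(s)\ge0$ such that $\lambda(s):=1-\sum_{c=1}^K\alpha_c(s)\ge-w$. Its field is

$$
W(s,y)=\sum_{c=1}^K\alpha_c(s)g_c(s,y)+\lambda(s)g_\varnothing(s,y).
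$$

A *trajectory* is a Lipschitz curve with $\|\dot y-W(s,y)\|\le S^{-3}$ almost everywhere. Our estimates hold for every trajectory, which lets us avoid an exponential discretization bound.

**Lemma B.1 (Fast switching).** *Fix an integer constant $C_1$ and a control on $[S,C_1S]$. On the grid of spacing $S^{-10}$, there is a label sequence with the following property. From any state of norm $O(S)$ at time $S$, DDIM ends at the endpoint of a curve from that state satisfying $\|\dot y-W\|=O(S^{-4})$. This remains true if the denoisers are perturbed by at most $S^{-5}$.*

*Proof.* Set $\theta_c=\alpha_c/(1+w)$ and $\theta_\varnothing=1-\sum_{c=1}^K\theta_c\ge0$. Then $W=\sum_c\theta_cV_c$ is a convex combination over all labels.

Divide time into windows $I$ of length $S^{-5}$. Allocate the steps of each window so that label $c$ receives total time within $S^{-10}$ of $\int_I\theta_c$. The fields $V_c$ are bounded, and are $O(S)$-Lipschitz in $(s,y)$ when $s,\|y\|=O(S)$. If a window starts at $(s',y')$, its DDIM increment is therefore

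$$
\int_I\Big(\sum_c\theta_c(s)V_c(s',y')+e\Big)\,ds
$$

for a constant vector $e=O(S^{-4})$. Use this integrand as the velocity on $I$. It differs from $W(s,y(s))$ by $O(S^{-4})$. □

### B.2 Rigid motions

Define

$$
G_c(z)=\frac{\sum_{a\in\mathcal N_c}a\,e^{\langle z,a\rangle}}{\sum_{a\in\mathcal N_c}e^{\langle z,a\rangle}}.
$$

The weights in (2.1) are proportional to $\exp(s\langle y,a\rangle-s^2\|a\|^2/2)$. Hence there is $\rho_1>0$ such that images outside $\mathcal N_c$ have weight $O(e^{-s^2/C})$ when $\|y\|\le\rho_1s$. In that region, for $s\ge S$,

$$
g_c(s,y)=G_c(sy)+\text{negligible}. \tag{B.2}
$$

A *wall of class $c$*, for $c\ne\varnothing$, is a hyperplane $(a-a')^\perp$ with distinct $a,a'\in\mathcal N_c$. The *chambers* are the components of the complement of all walls. They are open convex cones. On a chamber, $\langle y,\cdot\rangle$ has a fixed unique maximizer $a_c$ over $\mathcal N_c$ for each class. In the region of (B.2), $g_c$ equals this maximizer up to a negligible error at distance at least one from the walls of class $c$.

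We use two observations repeatedly.

First, suppose that the field equals a prescribed velocity, up to a negligible error, within distance one of a translating cloud. Over a duration $O(S)$, every trajectory then follows this translation up to $O(S^{-2})$. Indeed, integrating the error gives this bound until the first exit from that neighborhood, and so rules out an exit.

Second,

$$
\text{a class contained in }\{x:\langle n,x\rangle>0\}\text{ does not have the wall }n^\perp . \tag{B.3}
$$

This holds because two distinct points of equal norm whose difference is parallel to $n$ have opposite $n$-coordinates.

**Lemma B.2 (Parking).** *There are a unit vector $p$ in a chamber, independent of $L$, and a control of duration $O(S)$ starting at time $S$, that take every trajectory from $Sx_0+\xi$, $\|\xi\|\le L$, to $Rp+\xi+O(S^{-2})$.*

*Proof.* Call a point generic if it is not equidistant from two images of one class. Suppose that the cloud is centered at $s'x$ at time $s'$, where $x$ is generic and $\rho_1/2<\|x\|\le\|x_0\|$. Choose a class on which $\langle x,\cdot\rangle\le-\rho\|x\|$, and let $a$ be its image nearest to $x$.

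Voronoi cells are convex, so $a$ is the unique nearest image of this class along $[x,a]$, with a positive margin. Giving this class weight one therefore translates the cloud with velocity $a$. Its center at time $s$ is $s(x+t(a-x))$, where $t=1-s'/s$.

Put $\Lambda=\|x_0\|+\max_{b\in A}\|b\|$. For $\rho\|x\|/(2\Lambda^2)\le t\le\rho\|x\|/\Lambda^2<1$,

$$
\|x+t(a-x)\|^2\le\|x\|^2-2t\rho\|x\|+t^2\Lambda^2\le\Big(1-\frac{\rho^2}{2\Lambda^2}\Big)\|x\|^2 .
$$

All but finitely many such $t$ give a generic point. A finite sequence of these moves, independent of $L$, reaches a generic $x_*$ with $\|x_*\|\le\rho_1/2$ at a time $s_*=O(S)$.

Walls are bisectors of images of one class, so $x_*$ lies in a chamber. Choose a unit vector $p$ in that chamber. The segment from $s_*x_*$ to $Rp$ stays at distance at least $R/C$ from all walls. By (B.1), convex class weights move the cloud along it at speed $\rho$. □

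**Lemma B.3 (Routing).** *Fix points $p',p''$ in chambers. A cloud of radius $O(L^2)$ about $Rp'$ can be translated by $R(p''-p')$ plus any prescribed vector of norm $O(L^2)$, in time $O(R)$ and with error $O(S^{-2})$. It can also be held still for any duration $O(S)$, with the same error.*

*Proof.* Within a chamber, use (B.1) and $L^2=o(R)$. Any two chambers are joined by a segment that crosses the walls one at a time. It therefore suffices to cross a wall $n^\perp$, in direction $n$, near a point $q$ on no other wall.

Choose a class in $\{\langle n,\cdot\rangle>0\}$. By (B.3), it has a fixed unique maximizer $a_+$ near $q$. Giving it weight one translates the cloud from $R(q-\tau a_+)$ to $R(q+\tau a_+)$, for a small fixed $\tau>0$. □

### B.3 Strokes

**Lemma B.4.** *Let $T_{n,\psi}$ be a stroke with slopes in $[1/L,L]$ and $|\psi(0)|\le L$. From any starting time at least $S$, a control of duration $O(R)$ takes every trajectory from $Rp+\xi$, $\|\xi\|\le L$, to*

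$$
Rp+T_{n,\psi}(\xi)+O(L^2S^{-1/2}).
$$

*If $\psi(r)=\mu r$ with $\mu$ independent of $L$, the error is $O_\mu(S^{-3/2})$.*

*Proof.* **The layer.** Let $[a,a']$ be an edge of $P$ with $a'-a=\kappa n$, $\kappa>0$. The set $\mathcal N_\varnothing$ lies on a sphere about zero. Thus the edge contains no other point of this set, and $\langle n,a+a'\rangle=0$.

The vectors $q$ for which $\langle q,\cdot\rangle$ is maximized over $P$ exactly on this edge form a nonempty relatively open subset of $n^\perp$. Choose one on no wall except possibly $n^\perp$. Choose classes $c_\pm$ on which $\pm\langle n,\cdot\rangle\ge\rho$.

By (B.2) and (B.3), there are fixed images $a_\pm$ and a ball $B$ about $q$, meeting no other wall, such that on $RB$,

$$
g_{c_\pm}=a_\pm,\qquad g_\varnothing=\frac{a+a'}2+\kappa\Big(H(sr)-\frac12\Big)n
$$

up to negligible errors. Here $r=\langle n,y\rangle$ and $H(x)=(1+e^{-\kappa x})^{-1}$.

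Use only the labels $c_+,c_-,\varnothing$. For $|\lambda|\le\min(w,1/2)$, the two class weights can contribute any normal velocity in $[-\rho/2,\rho/2]$. Put $\gamma=\min(\rho/2,\kappa w,\kappa/2)>0$. Given $u_-(s),u_+(s)\in[0,\gamma]$, take $\lambda=(u_+-u_-)/\kappa$ and let the classes contribute $(u_-+u_+)/2$. Then

$$
\dot r=u_-+(u_+-u_-)H(sr)+O(S^{-3}). \tag{B.4}
$$

Up to $O(S^{-3})$, the velocity perpendicular to $n$ is the same for all trajectories.

**The passage.** Fix $\tau>0$ with $q\pm\tau a_+$ interior to $B$. Route the cloud to $R(q-\tau a_+)$, and apply $c_+$ until its center has $r=-L-1$, at time $s'$. Put $t=\gamma(s-s')/L$. For $0\le t\le2L+2$, set

$$
u_-=\frac\gamma L,\qquad u_+=\frac\gamma L\,\psi'(L+1-t).
$$

This lasts $O(L^2)$, so the cloud stays within $O(L^2)$ of $Rq$.

Write $b=\langle n,\xi\rangle$. The trajectory starts at $r=b-L-1\le-1$, and (B.4) gives $1/(2L)\le dr/dt\le2L$. Outside the strip $|r|\le S^{-1/2}$, the value $H(sr)$ is negligibly close to zero or one. The trajectory therefore enters the strip at $t=L+1-b+O(S^{-1/2})$ and crosses it within $4LS^{-1/2}$ units of $t$. Its final coordinate is

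$$
\begin{aligned}
r_{\rm end}&=\int_{L+1-b}^{2L+2}\psi'(L+1-t)\,dt+O(L^2S^{-1/2})\\
&=\psi(b)-\psi(-L-1)+O(L^2S^{-1/2}).
\end{aligned} \tag{B.5}
$$

Up to this error, its position is $Rq+T_{n,\psi}(\xi)$ plus a vector of norm $O(L^2)$ that is independent of the trajectory. Apply $c_+$ for time $\tau R$. Then use Lemma B.3 to return to $Rp$ and remove that vector.

**Linear strokes.** For $\psi(r)=\mu r$, define

$$
h(x)=\int_0^x\frac{dx'}{1+(\mu-1)H(x')}.
$$

There are constants $k_\pm$ such that $h(x)=x+k_-+O(e^{-\kappa|x|})$ for $x<0$ and $h(x)=x/\mu+k_++O(e^{-\kappa x})$ for $x>0$. Moreover, $xh'(x)-h(x)$ is bounded. By (B.4),

$$
\frac d{ds}\frac{h(sr)}s=h'(sr)\dot r+\frac{sr\,h'(sr)-h(sr)}{s^2}=\frac\gamma L+O(S^{-2}).
$$

Integrate over the passage $[s',s'']$. Initially $r\le-1$, and finally $r\ge\mu/2$ by (B.5). Hence

$$
\frac{r_{\rm end}}\mu+\frac{k_+}{s''}=b+L+1+\frac{k_-}{s'}+O(L^2S^{-2}).
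$$

Thus $r_{\rm end}$ equals $\mu b$ plus a constant independent of the trajectory, up to $O(S^{-3/2})$. Remove the constant as before. □

## C From Brushstrokes to Arbitrary Generators

### C.1 Linear maps

*Proof of Proposition 4.2.* The edge directions of $P$ span $\mathbb R^d$. Join two of them when they are not orthogonal. We claim that the resulting graph is connected.

Otherwise, all edge directions lie in $E_1\cup E_2$ for a nontrivial orthogonal decomposition $\mathbb R^d=E_1\oplus E_2$. A vertex maximizes a linear functional exactly when no edge leaving it increases that functional. A vertex maximizing $\langle q_1+q_2,\cdot\rangle$, with $q_i\in E_i$, therefore maximizes both summands. The support function of $P$ is then that of the product of its two projections, contradicting condition 2.

Let $\mathfrak g$ be the Lie algebra generated by the matrices $nn^\top$, where $n$ ranges over the unit edge directions. For $X=nn^\top$, $Y=n'n'^\top$ and $\theta=\langle n,n'\rangle\ne0$,

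$$
[X,Y]=\theta(nn'^\top-n'n^\top),\qquad [X,[X,Y]]=\theta(nn'^\top+n'n^\top-2\theta X).
$$

Hence $nn'^\top\in\mathfrak g$ for adjacent directions. The identity

$$
[nn'^\top,n'n''^\top]=nn''^\top-\langle n,n''\rangle\, n'n'^\top
$$

extends this along paths to all pairs. These matrices span $\mathfrak{gl}(d)$.

The Chow–Rashevskii theorem states that, for a bracket-generating family of smooth vector fields on a connected manifold, any two points are joined by finitely many flows of those fields, run for real times (Agrachev & Sachkov, 2004). Apply it to the fields $M\mapsto nn^\top M$ on $GL^+(d)$. Their flows multiply by $\exp(t\,nn^\top)$, which is the linear stroke of slope $e^t$. □

### C.2 Arranging the boxes

Consider a product partition with $N_i$ intervals on axis $i$ and $N=\prod_iN_i$ boxes. Let $\delta>0$ be smaller than a suitable constant, and put $Q=N/\delta$. Call a seed *good* if each coordinate has absolute value at most $Q$ and lies at least $1/Q$ from every breakpoint of its axis. A seed is good with probability $1-O(\delta)$.

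**Lemma C.1.** *Let $\zeta_0,\dots,\zeta_{N-1}$ have norm $O(1)$. A composition of $O(1)$ strokes sends every good seed in box $j$ to within $2\delta$ of $\zeta_j$. For some $L_0=CQ^{k_0}$, with $k_0\ge1$ absolute:*

- *each stroke has slopes in $[1/L_0,L_0]$ and $|\psi(0)|\le L_0$;*
- *every consecutive run of strokes is $L_0$-Lipschitz;*
- *all intermediate images of good seeds have norm at most $L_0$.*

*Proof.* Consider a map $\xi\mapsto\xi+\chi(\xi_i)u$, where $u\in\{e_i,e_i\pm e_l\}$, $l\ne i$, and $\mathrm{id}+\chi$ is an increasing piecewise linear bijection. Fix an edge direction $n$. Choose $M\in GL^+(d)$ with $Mu=n$ and $M(e_i^\perp)=n^\perp$. The map equals $M^{-1}T_{n,\mathrm{id}+\chi}M$. Only finitely many matrices $M$ are needed. By Proposition 4.2, the map is one stroke composed with $O(1)$ fixed linear strokes.

For nondecreasing $\chi$, take $u=e_i\pm e_l$ and then undo $\mathrm{id}+\chi$ in coordinate $i$. The result adds $\pm\chi(\xi_i)$ to coordinate $l$. A piecewise linear function $\phi$ is a difference of two nondecreasing ones with no larger Lipschitz constants. Four maps of the above form therefore add $\phi(\xi_i)$ to coordinate $l$.

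Sort the targets by second coordinate, and add $1/Q,2/Q,\dots,N/Q$ to these coordinates in order. The new targets $\zeta_j'$ are within $\delta$ of the old ones, and their second coordinates are $1/Q$-separated. Now apply four layers, interpolating linearly between the specified pieces.

1. On each axis $i$, map the good part of interval $\ell\in\{0,\dots,N_i-1\}$, if nonempty, with slope $Q^{-3}$ to within $2Q^{-2}$ of $\ell N_1\cdots N_{i-1}$. Use slope one beyond the outermost good parts.
2. Add coordinates $2,\dots,d$ to coordinate 1. It is now within $2dQ^{-2}<1/4$ of the mixed-radix index of the box, which we take as its number $j$.
3. For each $l\ge2$, add a function of coordinate 1 to coordinate $l$. Make this function constant on each $[j-\frac14,j+\frac14]$, with the value that brings coordinate $l$ within $2Q^{-2}$ of $\zeta'_{j,l}$.
4. Add to coordinate 1 a function of coordinate 2 that equals $\zeta'_{j,1}-j$ within distance $1/(4Q)$ of $\zeta'_{j,2}$.

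The final distance from $\zeta_j'$ is $O(Q^{-2})\le\delta$.

The functions in layer 1 have slopes between $Q^{-3}$ and $CQ^2$, and the added functions can be taken $CQ^2$-Lipschitz. All specified values are $O(N)$. Within a layer, no operation changes the argument of the function used by another. A run of complete operations in one layer is thus $CQ^2$-Lipschitz.

There are four layers, and each operation contains at most four strokes that depend on $Q$. Any consecutive run contains at most two incomplete operations. All the stated bounds therefore hold with an absolute exponent. □

### C.3 Proof of Theorem 3.2

Let $F_j\in D$ be the value of $F$ on box $j$. Take $\delta=\varepsilon/C_0$ for a large constant $C_0$. Let $L\ge2L_0$ be a power of two large enough for Section B. Fix the final time $s_e=C_1S$, with the integer constant $C_1$ chosen so that parking ends at least $2S$ before $s_e$.

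**The final approach.** We design the end of the control first. For a finite set that affinely spans $\mathbb R^d$, the mean map of its exponential family is a diffeomorphism from $\mathbb R^d$ onto the interior of its convex hull (Brown, 1986, Chapter 3). Thus $F_j=G_\varnothing(z_j)$ with $\|z_j\|\le C$.

On $[s',s_e]$, where $s'=s_e-R/\rho$, put $y_*(s)=\rho(s_e-s)p$. By (B.1), there are convex class weights with

$$
\sum_c\alpha_c(s)g_c(s,y_*(s))=-\rho p .
$$

Choosing the weights of least norm makes them measurable. For this control, $y_*$ solves $\dot y=W(s,y)$ exactly.

Let $y^{(j)}$ be the exact solution ending at $z_j/s_e$. Since $\lambda=0$, (2.2) implies that distances between solutions are nondecreasing in $s$. Consequently $\|y^{(j)}-y_*\|\le C/S$ throughout, and

$$
y^{(j)}(s')=Rp+\zeta_j/S,\qquad \|\zeta_j\|\le C. \tag{C.1}
$$

This approach is stable. The vector $p$ lies in a chamber. Within distance $1/S$ of $y^{(j)}(s)$, every image of class $c$ other than its maximizer $a_c$ therefore has posterior weight at most $Ce^{-S(s_e-s)/C}$. By (2.2), in this tube,

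$$
\|J_yW\|\le CSe^{-S(s_e-s)/C}.
$$

The right side has bounded integral. By Grönwall's inequality, a trajectory starting within $O(\delta/S)$ of $y^{(j)}(s')$ stays within

$$
O(\delta/S+RS^{-3})=O(\delta/S) \tag{C.2}
$$

of $y^{(j)}$. For large $C_0$, this also shows that it never leaves the tube.

**Preparing the cloud.** Take one DDIM step with label $c_0$ from $s_1=S^{-5}$ to $s_2=S$. For a good seed, the posterior weights at $s_1$ are uniform up to $O(LS^{-5})$. The new state is therefore $Sx_0+\xi+O(S^{-3})$, even with denoiser errors of size $S^{-5}$. Park the cloud by Lemma B.2.

Apply the strokes of Lemma C.1 for the targets in (C.1), using Lemma B.4. Each has error $O(L^2S^{-1/2})=O(L^{-3})$, and later strokes amplify it by at most $L$. The accumulated error is $O(L^{-2})\le\delta$ at every stage. In particular, all inputs stay in the radius-$L$ ball required by Lemma B.4. A good seed in box $j$ is now at $Rp+\zeta_j+O(\delta)$.

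By Proposition 4.2, $I/2$ is a fixed product of linear strokes. Apply this product $\log_2S$ times. Each application has error $O(S^{-3/2})$ by the second part of Lemma B.4, and halves all earlier errors. The seed is now at

$$
Rp+\frac{\zeta_j+O(\delta)}S .
$$

These strokes take time $O(R\log S)<S$. Hold the cloud still until $s'$, and perform the final approach.

**The output.** By (C.2), the final state satisfies $s_ey=z_j+O(\delta)$. The map $G_\varnothing$ is Lipschitz, so (B.2) shows that the null label returns $F_j+O(\delta)$.

Lemma B.1 realizes the entire control by one label sequence with $O(S^{11})$ steps, and allows denoiser errors of size $S^{-5}$. Its grid does not depend on $F$. For large $C_0$, both the output error and the probability of a bad seed are at most $\varepsilon$. The smallest permissible $L$ is $O((N/\varepsilon)^{k_0})$, which proves the theorem with $k=110k_0$. Larger values of $L$ give arbitrarily small final noise. □

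*Proof of Corollary 3.3.* Shrink $F$ slightly toward an interior point of $P$, so that its values lie in a compact convex subset of $\operatorname{int}P$. Its Gaussian conditional expectations on increasing finite product partitions that generate the Borel sets are box generators. They take values in the same subset and converge in $L^1$. Apply Theorem 3.2 to them.

Every law on $P$ is the law of a measurable function of $\xi$. Conversely, $g_\varnothing$ takes values in $\operatorname{conv}A$. □

### C.4 Few labels

*Proof of Theorem 3.4.* Take the long first step with the null label, and put $v_0=m_\varnothing$. Inductively, let $a_i$ be the image of class $i$ nearest to $v_{i-1}$, and let $v_i$ be the circumcenter of $a_1,\dots,a_i$.

The points for which $a_1,\dots,a_i$ are the unique nearest images in their classes form an open convex set. By the hypotheses, it contains $v_{i-1}$ and $v_i$. Suppose that the cloud is centered at $s'x$ at time $s'$, with $x$ in this set. Use convex class weights with $\sum_{c\le i}\alpha_ca_c=v_i$. As in Lemma B.2, the cloud translates, and its center divided by $s$ is

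$$
v_i+\frac{s'}s(x-v_i).
$$

Doing this for $i=1,\dots,K$ brings the rescaled center within any fixed distance of $v=v_K$, in total time $O(S)$.

Translate $v$ to zero, and let $E=\operatorname{span}\{a_1,\dots,a_K\}$, of dimension $K-1\ge2$. Criticality gives $\mathcal N_c=\{a_c\}$ and $\mathcal N_\varnothing=\{a_1,\dots,a_K\}$. By (B.2), whose proof uses no assumption on $v$, every denoiser in the region $\|y\|\le\rho_1s$ is negligibly close to the corresponding denoiser of the captioned data $\{a_1,\dots,a_K\}\subset E$. The latter depends only on the projection $y_E$ and takes values in $E$.

End the initial moves with the rescaled center within $\rho_1/4$ of zero. While $\|y\|\le\rho_1s$, the curve supplied by Lemma B.1 has its $E^\perp$ component constant up to $O(S^{-2})$, and $y_E$ is a trajectory of the reduced model.

The reduced data form a simplex with zero in its interior, so they satisfy Assumption 3.1 and have no walls. Run the last straight move of Lemma B.2 and then the remaining construction of Section C.3 in $E$, with the Gaussian seed $\xi_E$. Both components of $y$ remain of norm at most $\rho_1s/4+O(R)$, so the curve stays in the required region. The argument for Corollary 3.3 now gives every law on the simplex. □

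## D Obstructions

*Proof of Theorem 5.1.* We begin with (b). By (2.2), $V_c(s,\cdot)$ is $Cs$-Lipschitz. The Lipschitz constant of $\Phi$ is therefore at most

$$
Cs_m\prod_{j<m}\big(1+Cs_j(s_{j+1}-s_j)\big)\le Cs_me^{Cs_m^2}.
$$

The maps $\Phi$ are also uniformly bounded. If $s_m$ is bounded along a sequence of schedules, a subsequence of the maps converges locally uniformly to a continuous map. The image of the Gaussian law under a continuous map has connected support, so it is not $\nu$.

For (a), let $w=0$. Each DDIM update is the gradient of a smooth function with Hessian at least $I$. It is thus a diffeomorphism with Jacobian determinant at least one. For every schedule, the density of $y_m$ is at most $(2\pi)^{-d/2}$.

Let $U$ be an open ball about an atom of $\nu$, at positive distance from $Z$. There is a constant $\theta>0$ such that, whenever $g_c(s,y)\in U$, the images of posterior weight at least $\theta$ affinely span $\mathbb R^d$. Otherwise, discarding the smaller weights and renormalizing would move the mean into $Z$, by a distance of at most $\theta|A|\operatorname{diam}A$.

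Hence $g_c(s,y)\in U$ implies that some affinely independent $a_0,\dots,a_d\in A$ satisfy

$$
\Big|s\langle y,a_i-a_0\rangle-\tfrac{s^2}2\big(\|a_i\|^2-\|a_0\|^2\big)\Big|\le\log(1/\theta),\qquad i=1,\dots,d.
$$

For each of the finitely many tuples, these inequalities define a parallelepiped of volume at most $Cs^{-d}$. We conclude that

$$
\Pr\big(\Phi(\xi)\in U\big)\le Cs_m^{-d}.
$$

If the output laws converged to $\nu$, the left side would have positive lower limit. Then $s_m$ would be bounded, contradicting (b). Finally, the excluded laws are dense among the laws on any polytope with nonempty interior, and the set of reachable laws is closed. □

*Proof of Corollary 5.2.* Sufficiency is Corollary 3.3, and Theorem 5.1(a) shows that $w>0$ is necessary.

Suppose that $\operatorname{conv}A$ is an orthogonal product. Equal norms make every image a vertex, so $A$ is itself a product. Then $g_\varnothing$ acts separately on the two factors, and each class denoiser is constant. The two components of $\Phi(\xi)$ are therefore independent for every schedule. Independence persists under weak limits, so only product laws are reachable. □
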